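\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rank}{\mathrm{rank}}
\begin{document}

\title{A Dichotomy for Reducing Regular Matrix Equations $X=\sum_iA_if_i(X)B_i+C$ to Standard Stein Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $X=\sum_{i=0}^NA_if_i(X)B_i+C$, where each $f_i(X)$ is one of $X$, $X^{\T}$, $\overline{X}$, $X^{\mathrm{H}}$ and the coefficients are arbitrary block rational expressions in finitely many $n\times n$ data matrices. The equation is assumed to be regular, that is, uniquely solvable for all $n$ at a base point where the data are scalar matrices. We determine when it can be solved, by one procedure valid for all $n$, with matrix arithmetic and finitely many standard Stein equations $W=\cA W\cB+\cC$. The Hankel rank of the series expansion of the solution is shown to grow either at most polynomially or exponentially. In the first case the equation reduces to a finite cascade of standard Stein equations. In the second case no reduction exists, not even a nonlinear or nested one. If the constants in the equation are algebraic numbers, it is decidable which case occurs. If in addition the right-hand side is free, then the number of matrix products and inversions needed for accuracy $\varepsilon$, near the base point and uniformly in $n$, is $O(\log\log(1/\varepsilon))$ in the first case and of exact order $\log(1/\varepsilon)$ in the second.
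\end{abstract}

\section{Introduction}

Many problems of stability analysis and controller design lead to linear matrix equations. The best understood of them is the standard Stein equation
\begin{equation}
W=\cA W\cB+\cC. \label{stein}
\end{equation}
It has a spectral criterion for uniqueness, a closed-form solution \cite{jw}, direct solvers of cubic cost \cite{sim}, and the quadratically convergent Smith doubling iteration \cite{smith,pol}. For this reason, a common way to solve another equation is to transform it into (\ref{stein}).

Zhou, Lam and Duan \cite{zld} did so for $X=Af(X)B+C$ with $f(X)=X^{\T}$, $\overline{X}$ or $X^{\mathrm{H}}$, and obtained closed-form solutions and accelerated Smith iterations as consequences. Chiang \cite{chiang} extended the reduction to periodic maps $f$ that preserve or reverse products. Nonsingular systems of two-term equations with transposes and square coefficients were reduced to periodic systems in \cite{dipr}. Explicit solutions are also known when the coefficients on one side of the unknown are powers of one matrix \cite{lan,wim}.

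Much less is known about the general equation
\begin{equation}
X=\sum_{i=0}^{N}A_if_i(X)B_i+C. \label{eq}
\end{equation}
It is taken up at the end of both \cite{zld} and \cite{chiang}, but the auxiliary equation found there again has several terms. Whether (\ref{eq}) can be solved directly at cubic cost is a long-standing question \cite{sim,voet}. Counting terms does not tell whether a reduction to (\ref{stein}) exists, because the coefficients may be related. For instance, we shall see that the first of the equations
\begin{equation}
X=A\overline{X}B+A\overline{A}XD+C,\qquad X=A\overline{X}B+\overline{A}AXD+C \label{pair}
\end{equation}
reduces to one standard Stein equation, while the second cannot be solved by any fixed number of them.

In this paper we find the exact reach of the reduction method. The coefficients of (\ref{eq}) may be any block matrices whose blocks are rational expressions in $n\times n$ data matrices and their transposes and conjugates, so coupled systems are included. We assume that the equation is regular (Definition \ref{dreg}), and we ask for procedures that do not depend on $n$. There are three results.
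\begin{enumerate}
\item The Hankel rank of the solution grows at most polynomially or exponentially. In the first case (type I) the equation is solved by a cascade of standard Stein equations. In the second case (type II) it is not solved by any finite combination of matrix arithmetic and standard Stein equations (Theorem \ref{th1}).
\item Suppose that the constants are algebraic and the right-hand side is free, for example an independent data matrix. Near the base point and uniformly in $n$, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ matrix operations in type I, and a number of order $\log(1/\varepsilon)$ in type II (Theorem \ref{th2}). In this sense Smith's acceleration is possible exactly when the reduction is.
\item For algebraic constants and any right-hand side, an algorithm determines the type and, in type I, finds the cascade (Theorem \ref{th3}).
\end{enumerate}

The main step is an alternative for algebras of matrices over rational series (Proposition \ref{pp}). It is analogous to the Tits alternative for linear groups \cite{tits}. Its $1\times1$ case is close to the theorem that two noncommuting power series generate a free algebra, and the module theory behind it is that of Cohn \cite{cohn}. We also use a theorem of Small, Stafford and Warfield \cite{ssw}. The use of Hankel ranks for lower bounds in noncommutative computation goes back to Nisan \cite{nisan}.

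Section \ref{s2} contains the definitions and preliminary facts, and Section \ref{s3} the alternative for algebras. The three results are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} concludes.

\section{\label{s2}Notations and Preliminaries}

\subsection{Notations and Some Standard Results}

Let $\cG$ be the group of the four maps $X\mapsto X,X^{\T},\overline{X},X^{\mathrm{H}}$. The data are $Z=(Z_1,\ldots,Z_g)$ with $Z_i\in\mathbf{C}^{n\times n}$, and $\|Z\|$ is the largest of their spectral norms. We regard the $4g$ symbols $f(Z_i)$, $f\in\cG$, as a set $\Sigma$ of noncommuting letters.

We write $\cF$ for the algebra of formal series $s=\sum_ws_ww$, where $w$ runs over the words in $\Sigma$ and $s_w\in\mathbf{C}$, and $\cP$ for the polynomials. The constant term of $s$ is $s(0)$. The \emph{order} of a nonzero series, or matrix of series, is the length of a shortest word occurring in it. The algebra $\cR$ of \emph{rational series} is the smallest subalgebra of $\cF$ that contains $\cP$ and the inverse of each of its elements with nonzero constant term. The group $\cG$ acts on $\cP$, $\cR$, $\cF$ and on matrices over them by the usual rules.

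For a letter $x$ define $\partial_x$ by $(\partial_xs)_w=s_{xw}$, so that $s=s(0)+\sum_xx\,\partial_xs$. For $p\in\cP$, let $\partial_p$ be the result of substituting $\partial_x$ for each letter $x$ in $p$. For a family of square matrices $M_x$, the matrix $M_p$ is defined in the same way. For a word $w$ we have the product rule
\begin{equation}
\partial_w(ab)=(\partial_wa)b+\sum_{w=uv,\ |u|>0}(\partial_va)(0)\,\partial_ub. \label{prod}
\end{equation}
The \emph{Hankel rank} of $s$ is the function
\[
h_s(\ell)=\dim\{\partial_ps:\deg p\leq\ell\}=\rank\,[s_{uv}]_{|u|\leq\ell,\ v}.
\]
We denote by $h_s'(\ell)\leq h_s(\ell)$ the dimension of the same space modulo $\cR$.

\begin{lemma}
\label{lrat}(\cite{br}) A series $s$ is rational if and only if $h_s$ is bounded, and if and only if $s_w=aN_wb$ for some constant row $a$, column $b$ and matrices $N_x$. A square matrix over $\cR$ with invertible constant term is invertible over $\cR$. For rational series with algebraic coefficients, the arithmetic operations and the test for zero are effective.
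\end{lemma}

For an algebra with a given finite set of generators, $\gamma(\ell)$ is the dimension of the span of the products of at most $\ell$ generators. An algebra $\fM$ is \emph{prime} if $B\fM B'\neq0$ for all nonzero $B,B'\in\fM$.

\begin{lemma}
\label{lssw}(\cite{ssw}) Let $\fM$ be a finitely generated prime algebra over an algebraically closed field $\mathbf{K}$, with $\gamma(\ell)=O(\ell)$. Then $\fM$ is a finitely generated module over $\mathbf{K}[\Theta]$ for some central element $\Theta$. After its nonzero central elements are inverted, $\fM$ becomes a full matrix algebra over a field.
\end{lemma}

The theorem of \cite{ssw} says that $\fM$ is a finite module over its centre. The form above follows from the Artin--Tate lemma, Noether normalization and Tsen's theorem.

We shall need some test matrices. Given $m$, take a coordinate space whose basis is indexed by the words of length at most $m$ in $4g$ labels $i1,\ldots,i4$, $1\leq i\leq g$. Let $\omega$ be the basis vector of the empty word. Let $L_{ij}$ prefix a word with the label $ij$, giving zero if the word becomes too long, and put
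\begin{equation}
J_i=L_{i1}+L_{i2}^{\T}+\mathrm{i}\left(L_{i3}+L_{i4}^{\T}\right),\qquad\|J_i\|\leq4. \label{test}
\end{equation}
The parts of the four matrices $f(J_i)$ that increase the length are $L_{i1}\pm\mathrm{i}L_{i3}$ and $L_{i2}\pm\mathrm{i}L_{i4}$. By considering components of greatest length we see that the vectors $u(J)\omega$, where $u$ is a word in $\Sigma$ with $|u|\leq m$, are linearly independent. By transposition, so are the rows $\omega^{\T}u(J)$. In particular, a convergent series that vanishes for all small data of all orders is zero. Identities valid for every $n$ are therefore the same as identities in $\cF$.

\subsection{Regular Equations and Their Representations}

From now on $A_i$, $B_i$ and $C$ in (\ref{eq}) are matrices over $\cR$ of compatible sizes, and $f_i\in\cG$. Write (\ref{eq}) entry by entry, apply every $f\in\cG$, and treat the four images of each entry of $X$ as separate unknowns. This gives a system
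\begin{equation}
y_k=\sum_{\nu}a_{k\nu}\,y_{j(k,\nu)}\,b_{k\nu}+e_k,\qquad a_{k\nu},b_{k\nu},e_k\in\cR. \label{sys}
\end{equation}

\begin{definition}
\label{dreg}Equation (\ref{eq}) is \emph{regular} if the scalar system obtained from (\ref{sys}) by taking constant terms is nonsingular. Its right-hand side is \emph{free} if the data can be split into two groups, with letters $\Sigma_0$ and $\Sigma_1$, such that $A_i$ and $B_i$ involve only $\Sigma_0$, and each entry of $C$ is a finite sum of terms $azb$ with $z\in\Sigma_1$ and $a,b$ rational in $\Sigma_0$.
\end{definition}

Regularity means that (\ref{eq}) is uniquely solvable at $Z=0$ for all $n$. Indeed, if the scalar system has a kernel $V\neq0$, then $\cG$ acts on $V\otimes\mathbf{C}^{2\times2}$, and the fixed vectors solve the homogeneous equation. Transposition fixes a nonzero complex subspace, since there are both symmetric and skew-symmetric matrices. Conjugation, an antilinear involution, fixes a nonzero vector in it. The converse is clear. Any other scalar base point is moved to zero by replacing $Z_i$ with $z_iI+Z_i$.

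A regular system (\ref{sys}) has a unique solution in $\cF$, found degree by degree. By uniqueness it is compatible with $\cG$, so it gives the solution $X$ of (\ref{eq}). A Neumann series around the scalar system shows that each entry $s$ satisfies $\sum_w|s_w|\delta_0^{|w|}<\infty$ for some $\delta_0>0$, and that the sum of the series is the unique matrix solution for all $n$ and $\|Z\|\leq\delta_0$.

A \emph{representation of size $d$} of a series $s$ consists of identities
\begin{equation}
\xi=\sum_{x\in\Sigma}x\,\xi M_x+\beta,\qquad s=\xi c+c_0, \label{rep}
\end{equation}
where $\xi\in\cF^{1\times d}$, $M_x\in\cR^{d\times d}$, $\beta\in\cR^{1\times d}$, $c\in\cR^d$ and $c_0\in\cR$. The first equation determines $\xi$. A row $\xi$ satisfies such an equation if and only if the right $\cR$-module $\cR+\xi\cR^d$ is stable under all $\partial_x$. By (\ref{prod}),
\begin{equation}
\partial_p(\xi q)\equiv\xi M_pq\pmod{\cR},\qquad p\in\cP,\ q\in\cR^d. \label{act}
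\end{equation}

\begin{lemma}
\label{lrep}Let $s$ be an entry of the solution of a regular equation.
\begin{enumerate}
\item A representation of $s$ can be constructed from the equation.
\item If the right-hand side is free, we may take $\xi(0)=0$, $s=\xi c$, $\partial_x\xi=\xi M_x$ for $x\in\Sigma_0$, and $\partial_z\xi=\mu_z\in\cR^{1\times d}$ for $z\in\Sigma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1}. Let $H$ be the finite-dimensional span of $1$ and all $\partial_wa_{k\nu}$. Let $\xi$ list the products $ay_j$, with $a$ in a basis of $H$, and put $V=\cR+\xi\cR^d$. Omitting indices, we get from (\ref{sys})
\[
\partial_xy_k-\sum(\partial_xy_j)\,a(0)b=\sum(\partial_xa)y_jb+\sum a(0)y_j(0)\,\partial_xb+\partial_xe_k\in V.
\]
On the left, the row $(\partial_xy_j)_j$ is multiplied by a matrix over $\cR$ whose constant term is invertible by regularity. Hence $\partial_xy_j\in V$, and $V$ is stable by (\ref{prod}).

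\textit{Proof of Item 2}. Every word of $y_j$ now contains exactly one letter of $\Sigma_1$, so $y_j(0)=0$. Enlarge $H$ by the left factors of the terms $azb$ of the $e_k$ and by their derivatives. Append to $\xi$ the products $az$, with $a$ in a basis of $H$ and $z\in\Sigma_1$. The right-hand side of the last display then lies in $\xi\cR^d$ for $x\in\Sigma_0$, and in $\cR$ for $x\in\Sigma_1$. The claim follows as before.
\end{proof}

\subsection{Solutions Built from Standard Stein Equations}

A standard Stein equation (\ref{stein}) over $\cF$ is called regular if no product of an eigenvalue of $\cA(0)$ and an eigenvalue of $\cB(0)$ equals $1$. We use one wide and one narrow notion of reduction.

\begin{definition}
A series is \emph{Stein solvable} if it is obtained from the letters and constants by finitely many of the following steps: sums, products, inversions of series with nonzero constant term, maps in $\cG$, and taking an entry of the solution of a regular equation (\ref{stein}), of any size, whose coefficients have entries obtained earlier.
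\end{definition}

\begin{definition}
A \emph{Stein cascade} is a finite sequence of equations $W_j=\cA_jW_j\cB_j+\cC_j$, where $\cA_j$ and $\cB_j$ are matrices over $\cR$, $\cA_j(0)$ is nilpotent, and the entries of $\cC_j$ are affine in $W_1,\ldots,W_{j-1}$. Here an affine expression is an element of $\cR$ plus finitely many terms $ayb$, where $a,b\in\cR$ and $y$ is an entry of one of these matrices. An \emph{output} of the cascade is an affine expression in all the $W_j$.
\end{definition}

\begin{lemma}
\label{lgrow}If $s$ is Stein solvable, then $h_s$ is bounded by a polynomial.
\end{lemma}

\begin{proof}
A map in $\cG$ turns each of the other steps into a step of the same kind, so these maps can be dispensed with. An inversion is the Stein equation $W=(1-a)W+1$. By (\ref{prod}), both $h_{a+b}$ and $h_{ab}$ are at most $h_a+h_b$. It remains to consider (\ref{stein}), with $W$ of size $k\times k'$.

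Let $H$ be the span of the entries of $\partial_w\cA$, $\partial_w\cB$ and $\partial_w\cC$ for $|w|\leq\ell$, and let $V=H^{1\times k}W\cB+H^{1\times k'}$. The rows of $W$ lie in $V$. For $0<|w|\leq\ell$, two applications of (\ref{prod}) give
\[
\partial_wW=\cA(0)(\partial_wW)\cB+Y_w,
\]
where each row of $Y_w$ is a linear combination of elements of $V$ and of rows of $(\partial_uW)\cB$ with $|u|<|w|$. Put $\pi(t)=\det(I-t\cA(0))$, and write the adjugate of $I-t\cA(0)$ as $\sum_{i<k}P_it^i$. By regularity $\pi(\cB)$ is invertible, and the closed-form solution of the last equation is
\[
\partial_wW=\sum_{i<k}P_iY_w\cB^i\pi(\cB)^{-1}.
\]
The spaces $V_j=\sum_{i\leq kj}V\cB^i\pi(\cB)^{-j}$ increase with $j$, and by induction the rows of $\partial_wW$ lie in $V_{|w|}$. Since $\dim V_\ell\leq(k\ell+1)(k+k')\dim H$, polynomial growth is preserved.
\end{proof}

\section{\label{s3}A Basic Result on Matrices of Rational Series}

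In this section modules are right $\cR$-modules. A \emph{summand} of $\cR^d$ of rank $k$ is a submodule $E\cR^k$, where $E\in\cR^{d\times k}$ and $E(0)$ has rank $k$. Such an $E$ can be completed to an invertible matrix, so every summand is the kernel of a matrix. If one summand $E\cR^k$ lies in another $E'\cR^{k'}$, then $E=E'K$ with $K(0)$ of rank $k$. Hence $E$ can be completed to a basis of the larger summand, and $k<k'$ unless the two coincide.

The next lemma collects facts of a kind familiar from \cite{cohn}.

\begin{lemma}
\label{lel}
\begin{enumerate}
\item Let $v$ be a shortest word occurring in a nonzero $q\in\cR^d$, and define $s/v$ by $(s/v)_w=s_{wv}$. Then $q'=q/v\in\cR^d$ satisfies $q'(0)\neq0$, and $\eta q'=(\eta q)/v$ for all $\eta\in\cF^{1\times d}$.
\item The common kernel in $\cR^d$ of any family of rows over $\cF$ is a summand, and it is the common kernel of a finite subfamily.
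\item Every set $S\subset\cR^d$ lies in a smallest summand $[S]$, and $[S]=[S_0]$ for a finite $S_0\subset S$. A matrix over $\cR$ that annihilates $S$ annihilates $[S]$. If it maps $S$ into $S$, it maps $[S]$ into $[S]$.
\item Finitely generated submodules $U,V$ of $\cR^d$ are free, $U\cap V$ is finitely generated, and $\rank(U+V)+\rank(U\cap V)=\rank\,U+\rank\,V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $q'$ is rational by Lemma \ref{lrat}. When a word $wv$ is formed in the product $\eta q$, the factor from $q$ has length at least $|v|$ and so ends with $v$. This proves Item 1.

If the kernel in Item 2 is nonzero, it contains a vector $q'$ with $q'(0)\neq0$. Take $q'$ as a basis vector of $\cR^d$ and apply induction to the span of the others. A finite subfamily suffices because chains of summands have bounded length.

By Item 2, intersections of summands and preimages of summands under matrices are summands. Together with the bound on chains, this gives Item 3.

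A finitely generated submodule is the image of a matrix. The kernel of that matrix is a summand, so the image is isomorphic to a complementary summand and is free. Its rank is well defined, as one sees by taking constant terms. Applying this to the map $U\oplus V\to U+V$ gives Item 4.
\end{proof}

\begin{lemma}
\label{lord}For every finite set $H\subset\cR$ there is an integer $\kappa$ such that, for all $j\geq1$, each nonzero linear combination of products of at most $j$ elements of $H$ has order less than $\kappa j$.
\end{lemma}

\begin{proof}
Enlarge $H$ to a finite-dimensional space that contains $1$ and is stable under all $\partial_x$. By (\ref{prod}), the span $H^j$ of the products of $j$ elements is also stable. The ideal $\mathcal{I}=\{p\in\cP:\partial_pH=0\}$ has finite codimension. By (\ref{prod}) again, $\partial_pH^j\subset H^{j-1}$ for $p\in\mathcal{I}$ and $j\geq2$. Hence $\partial_pH^j=0$ for $p\in\mathcal{I}^j$.

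Choose $\kappa\geq1$ so that every word $w$ of length $\kappa$ is congruent modulo $\mathcal{I}$ to a polynomial $w'$ of smaller degree. As $(w_1-w_1')\cdots(w_j-w_j')\in\mathcal{I}^j$, every polynomial is congruent modulo $\mathcal{I}^j$ to one of degree less than $\kappa j$. So if $s\in H^j$ contains no word shorter than $\kappa j$, then $(\partial_ps)(0)=0$ for all $p$, and $s=0$.
\end{proof}

We call a family $M_x\in\cR^{d\times d}$, $x\in\Sigma$, \emph{irreducible} if $d\geq1$ and the only summands invariant under all $M_x$ are $0$ and $\cR^d$.

\begin{proposition}
\label{pp}Let $\fM=\{M_p:p\in\cP\}$ be the algebra generated by an irreducible family. Then $\fM$ is prime, and either it contains a free algebra on two generators or $\gamma(\ell)=O(\ell)$.
\end{proposition}

\begin{proof}
Let $B,B'\in\fM$ be nonzero. The common kernel of the matrices $BM_u$, over all words $u$, is a proper invariant summand and is therefore zero. The smallest summand containing the columns of all $M_vB'$ is invariant and nonzero, and is therefore $\cR^d$. By Lemma \ref{lel} there is a finite set $\Omega$ of words such that
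\begin{equation}
Y\mapsto(BM_uYM_vB')_{u,v\in\Omega}\quad\text{is injective on }\cR^{d\times d}. \label{inj}
\end{equation}
In particular $\fM$ is prime.

The \emph{inner rank} of a matrix over $\cR$ is the least $r$ for which it equals a product $EF$ where $E$ has $r$ columns. In such a minimal factorization $E$ has zero kernel, since by Item 2 of Lemma \ref{lel} a nonzero kernel would allow a smaller $r$. By transposition, $F$ has zero left kernel. Choose a nonzero $B=EF\in\fM$ of least inner rank $r$, and put
\[
\fD=F\fM E\subset\cR^{r\times r}.
\]
This space is closed under multiplication because $EF\in\fM$. If $D=FYE\neq0$ with $Y\in\fM$, then $EDF=BYB$ is a nonzero element of $\fM$, so $D$ has inner rank $r$. This has two consequences. First, $D$ has zero kernel and zero left kernel. Second,
\begin{equation}
\rank\,U\geq r\quad\text{for every finitely generated }U\text{ with }D\cR^r\subset U\subset\cR^r. \label{full}
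\end{equation}

\textit{Case 1: there are nonzero $D_1,D_2\in\fD$ with $D_1\fD\cap D_2\fD=0$.} We follow the argument of \cite{jat}. Suppose that a nonzero polynomial $\phi=\alpha+t_1\phi_1+t_2\phi_2$ of least degree vanishes at $(D_1,D_2)$. Multiplying on the right by $D_2^2$ gives
\[
D_1\,\phi_1(D_1,D_2)D_2^2+D_2\left(\alpha D_2+\phi_2(D_1,D_2)D_2^2\right)=0.
\]
The two terms lie in $D_1\fD$ and $D_2\fD$, so both vanish, and $\phi_1(D_1,D_2)=0$. By minimality $\phi_1=0$. Likewise $\phi_2=0$, and then $\alpha=0$, a contradiction. Thus $D_1$ and $D_2$ generate a free algebra. Write $D_i=FY_iE$ with $Y_i\in\fM$. Since $(BY_i)E=ED_i$ and $E$ has zero kernel, $BY_1$ and $BY_2$ generate a free subalgebra of $\fM$.

\textit{Case 2: $D_1\fD\cap D_2\fD\neq0$ for all nonzero $D_1,D_2\in\fD$.} For nonzero $D_1,\ldots,D_k\in\fD$, we claim that $U_k=D_1\cR^r+\cdots+D_k\cR^r$ has rank at most $r$. This is clear for $k=1$. For $k>1$, the module $U_{k-1}\cap D_k\cR^r$ contains $D\cR^r$ for a nonzero $D\in D_1\fD\cap D_k\fD$. Its rank is at least $r$ by (\ref{full}). Item 4 of Lemma \ref{lel} and induction give $\rank\,U_k\leq r+r-r=r$.

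Suppose that $D_1,\ldots,D_k$ all have order at least $j$. Then so do the at most $r$ basis vectors of $U_k$. The homogeneous part of degree $j$ of any column of any $D_i$ is a linear combination, with constant coefficients, of the parts of degree $j$ of these basis vectors. Hence, for every $j$, the leading parts of the elements of $\fD$ of order $j$ span a space of dimension at most $r^2$.

By Lemma \ref{lord}, the nonzero elements of $\{FM_pE:\deg p\leq\ell\}$ have order less than $\kappa(\ell+2)$. Filtering this space by order, we find that its dimension is at most $r^2\kappa(\ell+2)$. Now (\ref{inj}) with $B'=B$ gives $\gamma(\ell)=O(\ell)$.
\end{proof}

\section{\label{s4}Solvability by Standard Stein Equations}

\begin{theorem}
\label{th1}Let equation (\ref{eq}) be regular, with solution $X$. Then exactly one of the following holds.
\begin{enumerate}
\item (Type I) All entries $s$ of $X$ are outputs of one Stein cascade, and each $h_s$ is bounded by a polynomial.
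\item (Type II) Some entry $s$ of $X$ satisfies $h_s(\ell)\geq h_s'(\ell)\geq2^{\alpha\ell}$ for some $\alpha>0$ and all large $\ell$, and this entry is not Stein solvable.
\end{enumerate}
\end{theorem}

\begin{proof}
Outputs of a cascade are Stein solvable, and cascades can be concatenated. In view of Lemma \ref{lgrow}, it suffices to show that each entry $s$ either has exponentially growing $h_s'$ or is an output of a cascade.

Take a representation (\ref{rep}) of $s$ of least size $d$. If $d=0$, then $s\in\cR$ and we are done. Otherwise we claim that
\begin{equation}
\xi q\in\cR\text{ with }q\in\cR^d\text{ implies }q=0,\qquad[\{M_wc:w\text{ a word}\}]=\cR^d. \label{min}
\end{equation}
If $\xi q\in\cR$ with $q\neq0$, then Item 1 of Lemma \ref{lel} gives $\xi q'\in\cR$ with $q'(0)\neq0$. One component of $\xi$ can then be removed without changing $\cR+\xi\cR^d$, contrary to minimality. The summand in (\ref{min}), say $E\cR^k$, is invariant and contains $c$. So $\xi E$ gives a representation of size $k$, and $k=d$. This proves (\ref{min}).

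By (\ref{act}) and (\ref{min}), $h_s'(\ell)=\dim\{M_pc:\deg p\leq\ell\}$. By Item 3 of Lemma \ref{lel}, a matrix is determined by its action on finitely many of the vectors $M_wc$. Hence there is a constant $K$ with
\begin{equation}
\dim\{M_p:\deg p\leq\ell\}\leq K\,h_s'(\ell+K). \label{comp}
\end{equation}

Choose a maximal chain of invariant summands and a basis of $\cR^d$ adapted to it. In this basis the $M_x$ are block upper triangular, with blocks $M_x^{ji}$, and each diagonal family $M_x^{ii}$ is irreducible. Let $\fM_i$ be the algebra it generates. If some $\fM_i$ contains a free algebra on two generators, then the left-hand side of (\ref{comp}) grows exponentially, and so does $h_s'$.

Otherwise Proposition \ref{pp} and Lemma \ref{lssw} apply to every $\fM_i$. The $i$th block of $\xi$ satisfies
\begin{equation}
\xi_i=\sum_xx\,\xi_iM_x^{ii}+\widetilde{\beta}_i,\qquad\widetilde{\beta}_i=\beta_i+\sum_{j<i}\sum_xx\,\xi_jM_x^{ji}, \label{block}
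\end{equation}
where $\widetilde{\beta}_i$ is affine in the earlier blocks. We convert (\ref{block}) into one standard Stein equation. Let $G_1=I,G_2,\ldots,G_k$ generate $\fM_i$ over $\mathbf{C}[\Theta]$. Then
\[
M_x^{ii}G_a=\sum_{b=1}^{k}\sum_{\nu=0}^{t}\lambda_{xab\nu}\,G_b\Theta^{\nu}
\]
for some $t\geq1$ and constants $\lambda_{xab\nu}$. Let $Y$ and $Y_0$ have the rows $\xi_iG_a$ and $\widetilde{\beta}_iG_a$, respectively, and let $\Lambda_\nu=[\sum_x\lambda_{xab\nu}x]_{a,b}$. Multiplying (\ref{block}) on the right by each $G_a$ gives
\[
Y=\sum_{\nu=0}^{t}\Lambda_\nu Y\Theta^{\nu}+Y_0.
\]
Since $\Lambda_0(0)=0$, the matrix $Q=(I-\Lambda_0)^{-1}$ exists over $\cR$. Therefore $W=\cA W\Theta+\cC$, where
\[
W=\begin{bmatrix}Y\\Y\Theta\\\vdots\\Y\Theta^{t-1}\end{bmatrix},\quad
\cA=\begin{bmatrix}Q\Lambda_1&\cdots&Q\Lambda_{t-1}&Q\Lambda_t\\I&&&0\\&\ddots&&\vdots\\&&I&0\end{bmatrix},\quad
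\cC=\begin{bmatrix}QY_0\\0\\\vdots\\0\end{bmatrix}.
\]
Here $\cA$ and $\Theta$ are rational, $\cA(0)$ is nilpotent, and $\xi_i$ is the first row of $W$. These equations, taken for $i=1,2,\ldots$, form a cascade with output $s=\xi c+c_0$.
\end{proof}

\begin{remark}
The cascade is not only local. For fixed $n$, the statement that its outputs solve (\ref{eq}) is an identity between rational functions of the real and imaginary parts of the data. It holds whenever the coefficients are defined and the Stein equations are nonsingular. For such data, an equation of type I is solved by a fixed number of matrix operations and of standard Stein equations of order $O(n)$.
\end{remark}

\begin{remark}
Type II also excludes procedures that are undefined at $Z=0$ but regular at another scalar point $Z_i=z_iI$. Such a procedure is regular for almost all $z$, so the expansion of $X$ at almost all $z$ has polynomially bounded Hankel rank. The coefficients of that expansion are rational in $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$. So for almost all $z$ and every $\ell$, its Hankel rank is at least the rank at $0$. In particular, the type does not depend on the regular base point.
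\end{remark}

In the following examples the capital letters in the coefficients are independent data. Each solution has the form $s=\sum_\iota\alpha_\iota u_\iota z_\iota v_\iota$, where $z_\iota$ is an image of $C$ and the words $u_\iota,v_\iota$ do not involve $C$. If the $u_\iota$ are distinct and the $v_\iota$ are distinct, then the Hankel submatrix with rows $u_\iota$ and columns $z_\iota v_\iota$ is diagonal. So $h_s(\ell)$ is at least the number of $\iota$ with $\alpha_\iota\neq0$ and $|u_\iota|\leq\ell$.

\begin{example}
Let all of $A_i$, $B_i$ and $C$ in (\ref{eq}) be independent. For $N=0$ the equation is of type I by \cite{zld}. For $N\geq1$, let $\iota$ be the sequence of terms chosen in successive substitutions. Each of $u_\iota$ and $v_\iota$ determines $\iota$, so $h_s(\ell)\geq(N+1)^{\ell}$. The equation is of type II for every choice of the $f_i$.
\end{example}

\begin{example}
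For the first equation in (\ref{pair}), the matrix $W=[\,X\ \ A\overline{X}\,]$ satisfies
\[
W\begin{bmatrix}I&0\\-B&I\end{bmatrix}=A\overline{A}\,W\begin{bmatrix}D&\overline{B}\\0&\overline{D}\end{bmatrix}+[\,C\ \ A\overline{C}\,].
\]
This becomes a standard Stein equation when the factor on the left-hand side is inverted. In the second equation the left coefficients $A$ and $\overline{A}A$ begin with different letters, and so do their conjugates. Hence $u_\iota$ determines $\iota$, as does $v_\iota$, and the equation is of type II.
\end{example}

\begin{example}
For a constant $\tau$, consider
\[
X=A_0XB_0+A_1XB_1-\tau A_0A_1XB_1B_0+C.
\]
Here $\iota$ runs over the binary words, and $\alpha_\iota=(1-\tau)^k$, where $k$ is the number of occurrences of $01$ in $\iota$. The equation is of type II for $\tau\neq1$. For $\tau=1$ it is the cascade $W=A_0WB_0+C$, $X=A_1XB_1+W$.
\end{example}

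\section{\label{s5}Smith Iteration and Its Acceleration}

A \emph{computation} starts from $I_n$ and the data. It may apply the maps in $\cG$ and form linear combinations at no cost, with scalars that depend on the data in any way. Each product or inversion of $n\times n$ matrices costs one unit. The Smith, Smith$(l)$ and $r$-Smith iterations of \cite{zld} are computations in this sense, and so are Krylov subspace methods applied to the operator of (\ref{eq}).

Fix $\delta>0$. Let $T(\varepsilon)$ be the least $j$ such that, for every $n$ and all data with $\|Z\|\leq\delta$, some computation of cost at most $j$ yields each block of $X$ with error at most $\varepsilon$ in the spectral norm.

\begin{theorem}
\label{th2}Let equation (\ref{eq}) be regular and let $\delta\in(0,1]$ be sufficiently small. As $\varepsilon\to0$, the following hold.
\begin{enumerate}
\item In every case $T(\varepsilon)=O(\log(1/\varepsilon))$. In type I, $T(\varepsilon)=O(\log\log(1/\varepsilon))$.
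\item Suppose that the equation is of type II, its right-hand side is free, and its constants are algebraic numbers. Then $T(\varepsilon)\geq\alpha\log(1/\varepsilon)$ for some $\alpha>0$. Data of order $n\leq1/\varepsilon$ suffice for this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1}. For small $\delta$, the Smith iteration $\xi\mapsto\sum_xx\,\xi M_x+\beta$ is a contraction uniformly in $n$, and each step has bounded cost. This gives the first bound. In type I, apply to each equation of the cascade the doubling iteration
\[
V_0=\cC,\qquad V_{k+1}=V_k+\cA^{2^k}V_k\cB^{2^k},\qquad W-V_k=\cA^{2^k}W\cB^{2^k}.
\]
Each step has bounded cost. Since $\cA(0)^t=0$ for some $t$, we have $\|\cA^t\|\|\cB^t\|\leq1/2$ for small $\delta$ and all $n$. So $O(\log\log(1/\varepsilon))$ steps suffice, and an error in $\cC$ is amplified only by a bounded factor.

\textit{Proof of Item 2}. Let $s$ be an entry with exponentially growing $h_s'$, represented as in Item 2 of Lemma \ref{lrep}. Below, $u$ and $v$ are words in $\Sigma_0$, $m$ is a large integer, and all constants are independent of $m$. For $z\in\Sigma_1$ and the test matrices (\ref{test}), put
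\[
\Phi_k=\sum_{|u|+|v|=k}s_{uzv}\,u(J)\omega\omega^{\T}v(J),\qquad\Phi(r)=\sum_{k\geq0}r^k\Phi_k,\qquad\Psi=\sum_{k\leq m}\Phi_k.
\]
There is $K\geq1$ with $\|\Phi_k\|\leq K^{k+1}$. We show that $\Psi$ is far from all matrices of low rank, while a cheap computation would bring it close to one.

\textit{Step 1: the rank of $\Psi$.} If $w$ contains a letter of $\Sigma_1$, then $\partial_ws$ is rational. Hence the series $\partial_ps=\xi M_pc$, with $p$ a polynomial in $\Sigma_0$ of degree at most $\ell$, span a space of dimension at least $h_s'(\ell)$. If $\partial_ps\neq0$, then
\[
\partial_z\partial_u\partial_ps=\mu_zM_uM_pc\neq0
\]
for some $z$ and $u$. By Item 2 of Lemma \ref{lel}, the pair $(z,u)$ can be taken from a fixed finite set. By Lemma \ref{lord}, this series has order $O(\ell)$. It follows that for a constant $K_1$ and some $z$,
\[
\rank\,[s_{uzv}]_{|u|,|v|\leq K_1\ell}\geq h_s'(\ell)/K_1.
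\]
Take $\ell=\lfloor m/(2K_1)\rfloor$ and fix such a $z$. The vectors $u(J)\omega$ and the rows $\omega^{\T}v(J)$ are independent for words of length at most $m$. Therefore $\varrho=\rank\,\Psi\geq2^{\alpha_1m}$ for some $\alpha_1>0$.

\textit{Step 2: the singular values of $\Psi$.} Apply Lemma \ref{lrat} to the entries of $\mu_z$, $M_x$ and $c$. It shows that each entry of $\Psi$ is a sum of $2^{O(m)}$ products of $O(m)$ numbers from a fixed finite set of algebraic numbers. So after multiplication by a positive integer of size $2^{O(m)}$, all entries are algebraic integers in a fixed number field, with all conjugates of modulus $2^{O(m)}$. The order of $\Psi$ is also $2^{O(m)}$.

A nonzero algebraic integer has a field norm of modulus at least $1$. Hence, for a constant $K_2$, a nonzero $\varrho\times\varrho$ minor of $\Psi$ has modulus at least $2^{-K_2m\varrho}$, and $\|\Psi\|\leq2^{K_2m}$. The product of the $\varrho$ largest singular values is at least the modulus of this minor. Consequently
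\begin{equation}
\sigma_{\lceil\varrho/2\rceil}(\Psi)\geq2^{-3K_2m}. \label{sing}
\end{equation}

\textit{Step 3: the ranks a computation can reach.} Let $0\leq r\leq\delta/4$ and $\zeta\in\{1,\mathrm{i}\}$. Give the data of the first group the values $r\,\mathrm{diag}(J_i,J_i)$. Choose the data matrix belonging to $z$ so that $z$ takes the value
\[
\delta\zeta\begin{bmatrix}0&\omega\omega^{\T}\\0&0\end{bmatrix},
\]
and set the remaining data to zero. The $(1,2)$ block of the value of $s$ is $\delta(\zeta\Phi(r)+\overline{\zeta}\Phi'(r))$, where $\Phi'$ is defined like $\Phi$ with $\overline{z}$ in place of $z$.

At any stage of a computation, let $U$ be the span of the columns of the $(1,2)$ blocks of all matrices obtained so far and of their images under $\cG$. At the start $\dim U=1$, and the free operations do not enlarge $U$. The columns of $(YY')_{12}=Y_{11}Y'_{12}+Y_{12}Y'_{22}$ lie in $Y_{11}U+U$. Also $\rank\,(Y^{-1})_{12}=\rank\,Y_{12}\leq\dim U$, because $Y$ maps $0\oplus\ker Y_{12}$ onto $0\oplus\ker(Y^{-1})_{12}$. Counting the four images, one operation multiplies $\dim U$ by at most $5$.

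Let $j=T(\varepsilon)$. Combining the two values of $\zeta$, we find that $\Phi(r)$ is within $\varepsilon/\delta$ of a matrix of rank at most $2\cdot5^j$, for every $r\in[0,\delta/4]$.

\textit{Step 4: interpolation.} Put $r_0=\min\{\delta/4,1/(22K)\}$ and $\Delta=K_3m$, where $K_3$ is a large integer, and suppose that $\varepsilon\leq\delta\,22^{-\Delta}$. Let $\widehat{\Phi}(r)=\sum_{k\leq\Delta}r^k\Phi_k$. At each node $r_\nu=r_0\nu/\Delta$, $0\leq\nu\leq\Delta$, the matrix $\widehat{\Phi}(r_\nu)$ is within $(K+1)22^{-\Delta}$ of a matrix of rank at most $2\cdot5^j$.

In the variable $r/r_0$, the moduli of the coefficients of the $\nu$th Lagrange polynomial sum to at most $(2\Delta)^{\Delta}/(\nu!(\Delta-\nu)!)$. These bounds add up to $(4\Delta)^{\Delta}/\Delta!\leq11^{\Delta}$. Hence $\Psi=\sum_\nu\lambda_\nu\widehat{\Phi}(r_\nu)$ with $\sum_\nu|\lambda_\nu|\leq11^{\Delta}r_0^{-m}$. So $\Psi$ is within $(K+1)r_0^{-m}2^{-\Delta}$ of a matrix of rank at most $2(\Delta+1)5^j$.

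Fix $K_3$ so large that this distance is smaller than the bound in (\ref{sing}) and the order of the test data is at most $22^{\Delta}$. Then
\[
2(K_3m+1)5^j\geq\varrho/2\geq2^{\alpha_1m-1}.
\]
Taking the largest $m$ with $\varepsilon\leq\delta\,22^{-K_3m}$ proves Item 2.
\end{proof}

\begin{remark}
Item 2 concerns bounds that are uniform in $n$, such as those of the Smith iterations. It does not exclude algorithms that work on individual entries, nor faster convergence for a fixed $n$.
\end{remark}

\section{\label{s6}Deciding the Type of an Equation}

In this section all constants lie in the field $\overline{\mathbf{Q}}$ of algebraic numbers. The proofs of Proposition \ref{pp} and Theorem \ref{th1} remain valid over this field, and Hankel ranks do not change under field extension. The proof of Theorem \ref{th1} is not yet an algorithm, since it uses a minimal representation and a maximal chain of summands. We replace these by tests that can be made on any representation.

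The first is a test for zero. For a free right-hand side such a test follows from the theorem of Harju and Karhum\"{a}ki on multitape automata \cite{hk}. The elimination below is in the spirit of S\'{e}nizergues \cite{sen}.

\begin{lemma}
\label{lzero}Given a representation (\ref{rep}), it is decidable whether $s=0$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$ or $c=0$, we test $c_0$. Otherwise, by Item 1 of Lemma \ref{lel}, $s=0$ implies $\xi q+q_0=0$, where $q=c/v$, $q_0=c_0/v$ and $q(0)\neq0$. An invertible affine change of $\xi$ over $\cR$ preserves the form (\ref{rep}), so we may assume that this relation reads $\xi_d=0$.

Let $\widehat{\xi}$ solve the first $d-1$ equations with $\xi_d$ replaced by zero. Let $b_x$ be the last column of $M_x$ without its last entry. By uniqueness, $\xi_d=0$ if and only if $(\widehat{\xi},0)$ also satisfies the last equation, that is,
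\[
\beta_d(0)=0\quad\text{and}\quad\widehat{\xi}b_x+\partial_x\beta_d=0\ \text{ for all }x\in\Sigma.
\]
These are tests of size $d-1$. If one fails, then $s\neq0$. Otherwise $\xi=(\widehat{\xi},0)$, and $s$ has a representation of size $d-1$.
\end{proof}

We call $s$ \emph{$p$-finite} if the series $\partial_p^js$, $j\geq0$, span a finite-dimensional space.

\begin{lemma}
\label{lfin}Given a representation (\ref{rep}) and $p\in\cP$ with $p(0)=0$ and $M_p(0)=0$, it is decidable whether $s$ is $p$-finite.
\end{lemma}

\begin{proof}
First, for any series $y$ with a given representation, we can compute a linear recurrence with constant coefficients for the numbers $(\partial_p^jy)(0)$. Form a graph with a base vertex and, for each word $w$ of $p$, a separate cycle through that vertex which spells $w$ backwards. Give the first edge of this cycle the weight $tp_w$, and the others the weight $1$. Let $N_x(t)$ be the weighted adjacency matrix of the edges labelled $x$. Then $\sum_jt^j(\partial_p^jy)(0)$ is the diagonal entry at the base vertex of $\sum_wy_wN_w(t)$. Substituting $N_x(t)$ for $x$ in the representation gives a finite linear system over $\overline{\mathbf{Q}}(t)$. It is nonsingular at $t=0$, because all long products of the $N_x(0)$ vanish. So the generating function is rational and computable.

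Next, let $q\in\cR$. By (\ref{prod}), the series
\begin{equation}
\partial_p^j(yq)-(\partial_p^jy)q,\qquad j\geq0, \label{err}
\end{equation}
lie in the finite-dimensional span $H$ of the $\partial_wq$. For a linear functional $\phi$ on $H$, define $q^\phi\in\cR$ by $q^\phi(0)=0$ and $(\partial_wq^\phi)(0)=\phi(\partial_wq)$ for $|w|>0$. By (\ref{prod}), the value of $\phi$ on (\ref{err}) is $(\partial_p^j(yq^\phi))(0)$. So we can compute a recurrence for the sequence (\ref{err}) as well.

Now $\partial_p\xi-\xi M_p$ and $s-\xi c$ are rational. Hence we can compute a common recurrence, valid for all $j\geq0$ and with characteristic polynomial $\chi\neq0$, for the two sequences
\[
\partial_p^{j+1}\xi-(\partial_p^j\xi)M_p\qquad\text{and}\qquad\partial_p^js-(\partial_p^j\xi)c.
\]
With $\eta=\chi(\partial_p)\xi$ this gives $\partial_p^j\eta=\eta M_p^j$ and
\begin{equation}
\partial_p^j\chi(\partial_p)s=\eta M_p^jc. \label{hom}
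\end{equation}

The right-hand side of (\ref{hom}) contains no word shorter than $j$. If $s$ is $p$-finite, it therefore vanishes for all large $j$. The summands $V_j=\{q:\eta M_p^iq=0\text{ for all }i\geq j\}$ increase with $j$, and $V_{j+1}$ is the preimage of $V_j$ under $M_p$. So they are constant from $j=d$ on. It follows that $s$ is $p$-finite if and only if $\partial_p^d\chi(\partial_p)s=0$, which is decidable by Lemma \ref{lzero}.
\end{proof}

Let $S_k(t_1,\ldots,t_k)=\sum_\sigma\mathrm{sgn}(\sigma)\,t_{\sigma(1)}\cdots t_{\sigma(k)}$. By the Amitsur--Levitzki theorem \cite{al}, $S_{2d}$ vanishes on matrices of order at most $d$ over a field.

\begin{theorem}
\label{th3}Let equation (\ref{eq}) be regular with algebraic constants, and let the entries of $X$ have representations of size at most $d$, where $d\geq1$.
\begin{enumerate}
\item The equation is of type I if and only if $\partial_ws$ is $p$-finite for every entry $s$, every word $w$ and every $p=S_{2d}(p_1,\ldots,p_{2d})$ with $p_k\in\cP$.
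\item There is an algorithm that determines the type from the equation and, in type I, returns a Stein cascade for $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1}. We use the minimal representation of an entry $s$ and the algebras $\fM_i$ from the proof of Theorem \ref{th1}.

In type I no $\fM_i$ contains a free algebra on two generators, so Lemma \ref{lssw} applies to each of them. After inverting central elements, $\fM_i$ becomes the algebra of $k\times k$ matrices over a field. Clearing denominators, we find in $\fM_i$ a nilpotent element of index $k$. The kernels of its powers form a strictly increasing chain of $k+1$ summands, so $k\leq d$. Hence the diagonal blocks of $M_p$ vanish, and $M_p$ is nilpotent. By (\ref{act}), $\partial_p^j\partial_ws\in\cR$ for some $j$, so $\partial_ws$ is $p$-finite.

In type II, for some entry $s$, some $\fM_i$ contains free generators $Y_1,Y_2$. Choose $p_k$ so that the $i$th diagonal block of $M_{p_k}$ is $Y_1^kY_2$. The corresponding block of $M_p$ is a nonconstant element of a free algebra. So no nonzero polynomial in one variable vanishes at $M_p$. If every $\partial_ws$ were $p$-finite, then by (\ref{act}) and (\ref{min}) every $M_wc$ would be annihilated by a nonzero polynomial in $M_p$. By Item 3 of Lemma \ref{lel}, a product of finitely many of these polynomials would vanish at $M_p$, a contradiction.

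\textit{Proof of Item 2}. Compute representations by Lemma \ref{lrep}, and run two searches in parallel.

The first search lists all cascades over $\overline{\mathbf{Q}}$ together with a candidate output for each entry of $X$. A cascade and its outputs form a regular system (\ref{sys}), so the outputs have computable representations. A difference of two represented series is represented by a direct sum. Thus Lemma \ref{lzero} decides whether the outputs equal the entries of $X$.

The second search lists all $s$, $w$ and $p$ as in Item 1, and stops when $\partial_ws$ is not $p$-finite. Lemma \ref{lfin} applies, since $\partial_ws$ has a representation with the same $M_x$ as $s$, and since $p(0)=0$ and $M_p(0)=0$ by the Amitsur--Levitzki theorem.

By Theorem \ref{th1} and Item 1, exactly one of the searches stops.
\end{proof}

\section{\label{s7}Conclusion}

For regular equations $X=\sum_iA_if_i(X)B_i+C$ with coefficients rational in square data matrices, the growth of the Hankel rank determines whether a reduction to standard Stein equations exists for all $n$. Whenever any such reduction exists, a linear cascade exists. For algebraic constants the condition is decidable. If the right-hand side is also free, the same condition determines whether the Smith iteration can be accelerated by more than a constant factor, near the base point and uniformly in $n$.

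Three questions are left open. We give no bound on the running time of the algorithm in Theorem \ref{th3}. We do not determine the least number of equations in a cascade. Finally, we do not know whether Item 2 of Theorem \ref{th2} holds when the right-hand side is not free.

\begin{thebibliography}{99}

\bibitem{al} S. A. Amitsur and J. Levitzki, Minimal identities for algebras, Proc. Amer. Math. Soc. 1 (1950) 449--463.

\bibitem{br} J. Berstel and C. Reutenauer, Noncommutative Rational Series with Applications, Cambridge University Press, 2011.

\bibitem{chiang} C.-Y. Chiang, On the solution of the linear matrix equation $X=Af(X)B+C$, arXiv:1310.8124.

\bibitem{cohn} P. M. Cohn, Free Ideal Rings and Localization in General Rings, Cambridge University Press, 2006.

\bibitem{dipr} F. De Ter\'{a}n, B. Iannazzo, F. Poloni and L. Robol, Nonsingular systems of generalized Sylvester equations: an algorithmic approach, arXiv:1709.03783.

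\bibitem{hk} T. Harju and J. Karhum\"{a}ki, The equivalence problem of multitape finite automata, Theoret. Comput. Sci. 78 (1991) 347--355.

\bibitem{jat} A. V. Jategaonkar, Ore domains and free algebras, Bull. London Math. Soc. 1 (1969) 45--46.

\bibitem{jw} T. Jiang and M. Wei, On solutions of the matrix equations $X-AXB=C$ and $X-A\overline{X}B=C$, Linear Algebra Appl. 367 (2003) 225--233.

\bibitem{lan} P. Lancaster, Explicit solutions of linear matrix equations, SIAM Rev. 12 (1970) 544--566.

\bibitem{nisan} N. Nisan, Lower bounds for non-commutative computation, in: Proc. 23rd ACM Symposium on Theory of Computing, 1991, 410--418.

\bibitem{pol} F. Poloni, Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction, arXiv:2005.08903.

\bibitem{sen} G. S\'{e}nizergues, $L(A)=L(B)$? Decidability results from complete formal systems, Theoret. Comput. Sci. 251 (2001) 1--166.

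\bibitem{sim} V. Simoncini, Computational methods for linear matrix equations, SIAM Rev. 58 (2016) 377--441.

\bibitem{ssw} L. W. Small, J. T. Stafford and R. B. Warfield, Affine algebras of Gelfand--Kirillov dimension one are PI, Math. Proc. Cambridge Philos. Soc. 97 (1985) 407--414.

\bibitem{smith} R. A. Smith, Matrix equation $XA+BX=C$, SIAM J. Appl. Math. 16 (1968) 198--201.

\bibitem{tits} J. Tits, Free subgroups in linear groups, J. Algebra 20 (1972) 250--270.

\bibitem{voet} Y. Voet, Preconditioning techniques for generalized Sylvester matrix equations, arXiv:2307.07884.

\bibitem{wim} H. K. Wimmer, Explicit solutions of the matrix equation $\sum A^iXD_i=C$, SIAM J. Matrix Anal. Appl. 13 (1992) 1123--1130.

\bibitem{zld} B. Zhou, J. Lam and G.-R. Duan, Toward solution of matrix equation $X=Af(X)B+C$, Linear Algebra Appl. 435 (2011) 1370--1398; arXiv:1211.0346.

\end{thebibliography}

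\end{document}
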